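\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hb}{\overline{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{Necessary and sufficient stability conditions for systems under aperiodic sampling: data-based LMIs of explicit size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete-time linear system of order $n$ is controlled by a given state feedback, updated at irregular intervals of at most $\hb\ge2$ steps. The system is known only through one trajectory whose noise obeys a quadratic bound. Existing linear matrix inequality (LMI) conditions for stability of all systems consistent with such data are only sufficient. We show that this property is equivalent to a rank condition together with feasibility of some level of an LMI hierarchy. The first level is feasible whenever the test of Wildhagen, Berberich, Hirche and Allg\"ower is. If the worst asymptotic contraction factor per sample is at most $e^{-\eps}$, $\eps\in(0,1]$, then an explicit level of size $(n\hb/\eps)^{O(n^2)}$ is feasible, whatever the data, the noise bound and the gain. Given a stability margin, the size can also be made independent of $\hb$ in two cases: for plants whose eigenvalues lie within $O(1/\hb)$ of one, and for loops that tolerate arbitrarily long intervals. In an example, the earlier test fails for every $\hb\ge2$, while one low-degree certificate covers all $\hb$.
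\end{abstract}

\section{Introduction}

When a feedback loop is closed over a shared network, lost packets and scheduling decisions make the time between control updates irregular. Often only an upper bound $\hb$ on this time is known. The largest bound that the loop tolerates is called the maximum sampling interval (MSI); see the survey \cite{hetel17}.

For a known discrete-time model, the loop is a switched linear system \cite{xiong07}. Its stability is decided by a joint spectral radius, which can be approximated to any accuracy \cite{blondel05,parrilo08}. Further tests use clock-dependent Lyapunov functions \cite{briat13} or integral quadratic constraints (IQCs) \cite{holicki22}.

If only noisy measurements are available, stability must be shown for every system that could have produced them \cite{waarde20,waarde22}. For aperiodic sampling, this was done in continuous time in \cite{berberich21}. In discrete time, \cite{wildhagen21a} used small-gain and switched-systems arguments, and \cite{wang22} used looped functionals. Our starting point is \cite{wildhagen21b}. There, the exact gain and a passivity property of the operator generating the sampling error are turned into a data-based linear matrix inequality (LMI), \cite[Theorem~2]{wildhagen21b}. All these data-based conditions are sufficient, so their failure says nothing about the MSI that the data support.

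One difficulty is that the sampling interval varies with time, whereas the unknown matrices do not. In robust control, constant uncertainty is handled by parameter-dependent Lyapunov functions and sum-of-squares (SOS) relaxations, which are asymptotically exact \cite{bliman04,scherer06}. An exact hierarchy is therefore to be expected here as well. However, general SOS degree bounds such as \cite{nie07} involve the ratio between the coefficients and the minimum of the polynomial to be certified. In our problem, this ratio depends on the data and on the transients of the unknown system.

We replace \cite[Theorem~2]{wildhagen21b} by a necessary and sufficient condition whose degree involves no such quantity. For $\hb\ge2$ and the noise model of \cite{wildhagen21b}, Theorem~\ref{thm:data} states that all consistent systems are stable if and only if the data satisfy a rank condition and some level of an LMI hierarchy is feasible. It also gives a level that suffices, in terms of the state dimension, $\hb$ and the stability margin alone. The first level subsumes the test of \cite{wildhagen21b}, and the invertibility assumption of that test is not needed. A variant covers compact convex noise sets, such as pointwise bounds.

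An advantage of the LMI in \cite{wildhagen21b} is that its size does not grow with $\hb$. For a prescribed margin, we recover this feature in the two situations illustrated there: plants that are slow compared with the time grid (Theorem~\ref{thm:fine}), and arbitrarily long sampling intervals (Theorem~\ref{thm:long}). The guaranteed sizes are very large, and in computations one would start from the first level.

Section~\ref{sec:setup} formulates the problem, and Section~\ref{sec:approach} develops the tools. The stability criteria follow in Section~\ref{sec:criteria} and two examples in Section~\ref{sec:examples}. Longer proofs are collected in the appendix.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $M^\dagger$ for the pseudoinverse. An \emph{operator norm} $\|\cdot\|$ is a matrix norm induced by some norm on $\R^n$. The spectral radius of $M$ is $\rho(M)$, and $S_h(z):=1+z+\dots+z^{h-1}$. Given matrices $M_1,\dots,M_{\hb}$ and a word $w=(h_1,\dots,h_k)$ of length $|w|=k$, we put $M_w:=M_{h_1}\cdots M_{h_k}$. The empty product is $I$. The joint spectral radius is
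\[
\rho(M_1,\dots,M_{\hb}):=\inf_{k\ge1}\max_{|w|=k}\|M_w\|_2^{1/k}.
\]
It is upper semicontinuous and at least $\rho(M_w)^{1/|w|}$ for every nonempty $w$. The following are equivalent \cite{berger92,jungers09}: it is less than one; $M_{h_k}\cdots M_{h_1}\to0$ for every sequence $(h_k)$; some operator norm satisfies $\|M_h\|<1$ for all $h$.

\section{Setup and Problem Statement}\label{sec:setup}

Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and let $K\in\R^{m\times n}$ be a given gain. The closed loop is
\begin{equation}\label{eq:loop}
x(t+1)=Ax(t)+BKx(t_k),\qquad t_k\le t<t_{k+1},
\end{equation}
where $t_0=0$ and $h_k:=t_{k+1}-t_k\in\{1,\dots,\hb\}$. We take $\hb\ge2$ throughout, since $\hb=1$ is periodic sampling. The loop is \emph{stable for $\hb$} if its origin is asymptotically stable for every such sequence $(h_k)$.

The plant enters \eqref{eq:loop} only through $\Theta:=[A\;\;BK]\in\R^{n\times2n}$. This matrix is constant, but we only know a set that contains it. In the model-based case the set is given, and in the data-driven case it is determined by a noisy trajectory. We want to decide whether every member of the set is stable for $\hb$, and to bound the size of the LMI that this requires.

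\section{Parameter-dependent Lyapunov approach}\label{sec:approach}

\subsection{Main Idea}

For $0\le h\le h_k$ we have $x(t_k+h)=\Phi_hx(t_k)$, where $\Phi_0=I$ and
\begin{equation}\label{eq:Phi}
\Phi_h=A^h+S_h(A)BK=I+S_h(A)(\Phi_1-I).
\end{equation}
Hence the loop is stable for $\hb$ if and only if $\rho(\Phi_1,\dots,\Phi_{\hb})<1$. The sets of plants that we need have the following form.

\begin{definition}
An \emph{affine family} is an affine map $Z\mapsto\Theta(Z)\in\R^{n\times2n}$ on a set $\cZ=\{Z\in\R^{a\times b}\mid Z^\top Z=I\}$ with $1\le b\le a$ and $ab\le6n^2$.
\end{definition}

Let $\cS_{p,r}$ be the cone of functions of a vector $\xi$ and of $Z\in\cZ$ that are sums of squares of polynomials, each homogeneous of degree $p$ in $\xi$ and of degree at most $r$ in $Z$. Thus $f\in\cS_{p,r}$ means that $f=\mu^\top Q\mu$ for all $\xi$ and all $Z\in\cZ$, where $\mu$ lists the admissible monomials and $Q\succeq0$. This equality takes place in a finite-dimensional space of functions, so it amounts to finitely many linear equations. Membership in $\cS_{p,r}$ is therefore an LMI constraint.

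We use two evident rules. First, $\cS_{p,r}\cdot\cS_{p',r'}\subseteq\cS_{p+p',r+r'}$. Second, substituting $M(Z)\xi$ for $\xi$, with $M$ of degree at most $s$, maps $\cS_{p,r}$ into $\cS_{p,r+ps}$.

Our Lyapunov function is a weighted sum of the terms $|\Phi_w(Z)x|^{2p}$ over all words up to some length. For a known model, the use of high powers is due to \cite{blondel05,parrilo08}. The usual converse argument takes the length so large that all products have become small in norm, and this length depends on the overshoot. We instead write each long product as a combination of shorter ones, with products of traces as coefficients. Traces are bounded by the stability margin, however large the overshoot is.

\subsection{Lyapunov Functions of Explicit Degree}

Put $\nu:=n^2$. Let $Y_1,\dots,Y_\nu\in\R^{n\times n}$, and let $\pi$ be a permutation of $\{0,\dots,\nu\}$. If $(0\;i_1\,\dots\,i_j)$ is the cycle of $\pi$ through $0$, set $j_\pi:=j$ and $Y_\pi:=Y_{i_1}\cdots Y_{i_j}$. Let $t_\pi$ be the product of $\tr(Y_{l_1}\cdots Y_{l_k})$ over all other cycles $(l_1\,\dots\,l_k)$, fixed points included.

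\begin{lemma}\label{lem:trace}
There are real numbers $a_\pi$, depending only on $n$, such that $\sum_\pi a_\pi^2\le1$ and
\[
Y_1\cdots Y_\nu=\sum_{\pi:\,j_\pi<\nu}a_\pi t_\pi Y_\pi\qquad\text{for all }Y_1,\dots,Y_\nu.
\]
\end{lemma}

The identity comes from the theory of Razmyslov and Procesi \cite{razmyslov74,procesi76}. Appendix~\ref{app:trace} repeats Razmyslov's argument in order to record the bound on the coefficients. Invariant theory and trace identities were applied to the joint spectral radius by Bochi \cite{bochi03}; see \cite{breuillard21} for explicit forms of his inequalities. Those are numerical inequalities, whereas we need SOS certificates in the unknown parameters. These are supplied by the next lemma, which uses the averaging argument of Barvinok \cite{barvinok02}.

\begin{lemma}\label{lem:bounded}
If a polynomial $f(Z)$ has degree at most $s$ and $|f|\le c$ on $\cZ$, then $(s+1)^{6\nu}c^2-f^2\in\cS_{0,s}$.
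\end{lemma}
\begin{proof}
The orthogonal group acts transitively on $\cZ$ by left multiplication. It preserves the space of polynomial functions of degree at most $s$, whose dimension $J$ is at most $(s+1)^{6\nu}$. Let $\phi(Z)\in\R^J$ list a basis that is orthonormal for the invariant probability measure. Then $|\phi|^2$ is invariant, so it equals its mean $J$. Write $f=\eta^\top\phi$, where $|\eta|\le c$. Then $Jc^2-f^2=\phi^\top(c^2I-\eta\eta^\top)\phi\in\cS_{0,s}$.
\end{proof}

For $\eps\in(0,1]$, the \emph{orders for $(n,\hb,\eps)$} are the integers $p,r$ given by
\begin{equation}\label{eq:orders}
p=\Big\lceil\frac{\ln\hb}{\eps}\Big\rceil,\qquad
\ell=\Big\lceil\frac{16n^2}{\eps}\ln\frac{16n^4\hb}{\eps}\Big\rceil,\qquad
r=n^2\ell p\hb .
\end{equation}
The following result is the main technical step.

\begin{proposition}\label{prop:W}
Let $M_1,\dots,M_{\hb}$ be $n\times n$ polynomial matrices in $Z$ of degree at most $\hb$. Suppose that, for some $\eps\in(0,1]$,
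\begin{equation}\label{eq:tracebound}
|\tr M_w(Z)|\le ne^{-\eps|w|}\qquad\text{for all words $w$ and all }Z\in\cZ.
\end{equation}
Then, with the orders \eqref{eq:orders}, there is a polynomial $W(x,Z)$ such that
\[
W(x,Z)-|x|^{2p}\in\cS_{p,r-p\hb},\qquad
W(x,Z)-\sum_{h=1}^{\hb}W(M_hx,Z)-|x|^{2p}\in\cS_{p,r}.
\]
\end{proposition}
\noindent Appendix~\ref{app:W} contains the construction.

\subsection{Properties of the Transition Matrices}

Two further lemmas will remove the dependence on $\hb$. Their constants are the same for all norms, so they can be applied to each uncertain plant with its own norm. The first compares two time grids, in the spirit of Euler approximating systems \cite{blanchini95}. For $T\ge1$, put
\[
\beta:=10nT,\qquad\Gamma:=4^n\beta^2e^\beta .
\]

\begin{lemma}\label{lem:rescale}
Let $H,H'\ge\beta$ be integers and let $H\rho(A-I)\le T$. Let $\Phi'_h$ be the matrices \eqref{eq:Phi} for $A'=I+\frac{H}{H'}(A-I)$ and $B'=\frac{H}{H'}B$. Suppose that $\alpha\ge0$ and that an operator norm satisfies $\|\Phi_h\|\le1-\alpha h/H$ for $1\le h\le H$. Then
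\[
\|\Phi'_h\|\le1-\Big(\alpha-\frac\Gamma H-\frac\Gamma{H'}\Big)\frac h{H'}\qquad\text{for }1\le h\le H'.
\]
\end{lemma}
\noindent This is shown in Appendix~\ref{app:rescale}.

The second lemma says that a uniform contraction over a long enough range of intervals extends to all intervals. For $\eps\in(0,\frac12]$, put
\[
J:=\lceil4(2/\eps)^n\rceil,\qquad\kappa:=\lceil\log_2(16n^2/\eps)\rceil,\qquad H_\eps:=(n+1)\kappa J(6J)^n .
\]

\begin{lemma}\label{lem:saturate}
If an operator norm satisfies $\|\Phi_h\|\le1-\eps$ for $1\le h\le H_\eps$, then $\|\Phi_h\|\le1-\eps/2$ for all $h\ge1$.
\end{lemma}
\noindent The argument is given in Appendix~\ref{app:saturate}.

\section{Stability criteria}\label{sec:criteria}

\subsection{Model-based}

Fix an affine family and weights $g_1,\dots,g_{\hb}>0$, which prescribe a decay over an interval of each length. Define
\[
\rho_g:=\max_{Z\in\cZ}\rho\big(\Phi_1(Z)/g_1,\dots,\Phi_{\hb}(Z)/g_{\hb}\big).
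\]
The maximum is attained by upper semicontinuity. Plain stability corresponds to unit weights.

As in \cite{briat13}, we use one function for each value of the time since the last sample. The unknowns are polynomials $W(x,Z)$ and $V_h(x,v,Z)$, $1\le h\le\hb$, where $v$ stands for the held state. They are homogeneous of degree $2p$ in the state variables and have degree at most $2r$ in $Z$. Omitting the argument $Z$, we require
\begin{subequations}\label{eq:LMI}
\begin{align}
W(x)-|x|^{2p}&\in\cS_{p,r},\label{eq:La}\\
W(x)-V_1(Ax+BKx,x)-|x|^{2p}&\in\cS_{p,r},\label{eq:Lb}\\
V_h(x,v)-V_{h+1}(Ax+BKv,v)&\in\cS_{p,r},\qquad1\le h<\hb,\label{eq:Lc}\\
V_h(x,v)-g_h^{-2p}W(x)&\in\cS_{p,r},\qquad1\le h\le\hb.\label{eq:Ld}
\end{align}
\end{subequations}
This is an LMI with $2\hb+1$ blocks, each with at most $(p+1)^{2n}(r+1)^{6n^2}$ rows. By its \emph{size} we mean the total number of rows, variables and linear equations. For the orders \eqref{eq:orders}, the size is $(n\hb/\eps)^{O(n^2)}$.

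\begin{theorem}\label{thm:model}
Consider any affine family and any positive weights.
\begin{enumerate}
\item[(i)] If \eqref{eq:LMI} is feasible for some $p\ge1$ and $r\ge0$, then $\rho_g<1$.
\item[(ii)] If $\rho_g\le e^{-\eps}$ with $\eps\in(0,1]$, then \eqref{eq:LMI} is feasible with the orders for $(n,\hb,\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M_h:=\Phi_h/g_h$, which has degree at most $\hb$ in $Z$.

(i) By \eqref{eq:La} and compactness, $|x|^{2p}\le W(x)\le c|x|^{2p}$ for some $c>1$. Using \eqref{eq:Ld}, \eqref{eq:Lc} and \eqref{eq:Lb} in turn, we get
\[
W(M_hx)\le V_h(\Phi_hx,x)\le V_1(\Phi_1x,x)\le(1-1/c)W(x).
\]
Hence $\rho_g\le(1-1/c)^{1/(2p)}<1$.

(ii) We have $\rho(M_w)\le e^{-\eps|w|}$, so \eqref{eq:tracebound} holds. This is the only use of the hypothesis. Take $W$ from Proposition~\ref{prop:W}. With $x_0:=x$ and $x_{j+1}:=Ax_j+BKv$, define
\[
V_h(x,v):=\sum_{i=h}^{\hb}g_i^{-2p}\,W(x_{i-h}).
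\]
Every summand lies in $\cS_{p,r}$, because $x_j$ has degree at most $j$ in $Z$. The expression in \eqref{eq:Lc} is the first summand, and the one in \eqref{eq:Ld} is the sum of the others. Finally, $V_1(\Phi_1x,x)=\sum_iW(M_ix)$, so \eqref{eq:La} and \eqref{eq:Lb} follow from Proposition~\ref{prop:W}.
\end{proof}

\begin{remark}
For a single known model, $r=0$ suffices and the statement is essentially that of \cite{parrilo08}. The new part of Theorem~\ref{thm:model} is a bound on $r$ that is valid for all affine families at once.
\end{remark}

\subsection{Data-driven}

Suppose now that the true plant is unknown. We observe $x(t+1)=A_{\rm tr}x(t)+B_{\rm tr}u(t)+B_dd(t)$ for $0\le t<N$, where $B_d$ is known and $d$ is not. Let $X$, $X^+$, $U$ and $\hat D$ have the columns $x(t)$, $x(t+1)$, $u(t)$ and $d(t)$, respectively. We adopt the noise model of \cite{waarde22,wildhagen21b}.

\begin{assumption}\label{ass:noise}
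$\hat D\in\mathcal D:=\{D\mid DQ_dD^\top+DS_d+S_d^\top D^\top+R_d\succeq0\}$, where $Q_d\prec0$, $S_d$ and $R_d=R_d^\top$ are known.
\end{assumption}

The consistent systems form the set
\[
\Sigma_{AB}:=\{[A\;\;B]\mid X^+=AX+BU+B_dD\text{ for some }D\in\mathcal D\}.
\]
In the terminology of \cite{waarde20}, the data are \emph{informative for $\hb$} if every consistent system is stable for $\hb$. We write
\[
\Xi:=\begin{bmatrix}X\\U\end{bmatrix},\qquad
\cK:=\begin{bmatrix}I&0\\0&K\end{bmatrix},\qquad
\cC:=\Sigma_{AB}\,\cK,\qquad
\rho^*(\hb):=\sup_{\Theta\in\cC}\rho(\Phi_1,\dots,\Phi_{\hb}).
\]
To describe $\cC$, put
\begin{gather*}
\tilde\Xi:=\Xi(-Q_d)^{1/2},\quad
\tilde X:=(X^++B_dS_d^\top Q_d^{-1})(-Q_d)^{1/2},\quad
\Omega:=R_d-S_d^\top Q_d^{-1}S_d,\quad G:=\tilde\Xi\tilde\Xi^\top,\\
\Theta_c:=\tilde X\tilde\Xi^\dagger\cK,\qquad
L:=\big(B_d\Omega B_d^\top-\tilde X(I-\tilde\Xi^\dagger\tilde\Xi)\tilde X^\top\big)^{1/2},\qquad
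R:=(\cK^\top G^\dagger\cK)^{1/2}.
\end{gather*}

\begin{lemma}\label{lem:data}
Let Assumption~\ref{ass:noise} hold.
\begin{enumerate}
\item[(a)] If the data are informative for some $\hb\ge2$, then
\begin{equation}\label{eq:rank}
\im\cK\subseteq\im\Xi .
\end{equation}
\item[(b)] If \eqref{eq:rank} holds, then $L$ is well defined, $R\ne0$, and
$\cC=\{\Theta_c+L\Upsilon R\mid\Upsilon\in\R^{n\times2n},\ \|\Upsilon\|_2\le1\}$.
\end{enumerate}
\end{lemma}
\noindent Part (b) adapts the matrix ellipsoid description of \cite{bisoffi22}. Both parts are proved in Appendix~\ref{app:data}.

A matrix $\Upsilon\in\R^{n\times2n}$ satisfies $\|\Upsilon\|_2\le1$ exactly if $\Upsilon^\top\Upsilon+\Lambda^\top\Lambda=I$ for some $\Lambda\in\R^{2n\times2n}$. Under \eqref{eq:rank}, the set $\cC$ is therefore the image of the affine family
\begin{equation}\label{eq:family}
\Theta(Z)=\Theta_c+L\Upsilon R,\qquad Z=\begin{bmatrix}\Upsilon\\\Lambda\end{bmatrix}\in\R^{3n\times2n},\qquad Z^\top Z=I .
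\end{equation}
This gives our main result.

\begin{theorem}\label{thm:data}
Let Assumption~\ref{ass:noise} hold and let $\hb\ge2$. The following are equivalent.
\begin{enumerate}
\item[(i)] The data are informative for $\hb$.
\item[(ii)] $\rho^*(\hb)<1$.
\item[(iii)] Condition \eqref{eq:rank} holds, and \eqref{eq:LMI} with the family \eqref{eq:family} and unit weights is feasible for some $p\ge1$, $r\ge0$.
\end{enumerate}
If $\rho^*(\hb)\le e^{-\eps}$ with $\eps\in(0,1]$, then (iii) holds with the orders \eqref{eq:orders}. These do not depend on the data, the noise bound, $B_d$, $K$ or $m$.
\end{theorem}
\begin{proof}
Assume (i). By Lemma~\ref{lem:data}, \eqref{eq:rank} holds and $\cC$ is compact. The supremum defining $\rho^*(\hb)$ is then attained, which gives (ii). Clearly (ii) implies (i), and hence \eqref{eq:rank}. Under \eqref{eq:rank}, $\rho^*(\hb)$ equals $\rho_g$ for the family \eqref{eq:family} and unit weights. The remaining claims follow from Theorem~\ref{thm:model}.
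\end{proof}

\begin{remark}
Assume \eqref{eq:rank}, fix the orders \eqref{eq:orders}, and let $\gamma^*$ be the infimum of all $\gamma>0$ for which \eqref{eq:LMI} is feasible with $g_h\equiv\gamma$. Theorem~\ref{thm:model} gives $\rho^*(\hb)\le\gamma^*\le e^\eps\rho^*(\hb)$. In particular, $\gamma^*\ge e^\eps$ proves that some consistent system is not stable for $\hb$. The LMI thus yields upper as well as lower bounds on the MSI supported by the data.
\end{remark}

\begin{remark}
The invertibility required in \cite[Assumption~3]{wildhagen21b} forces $\Xi$ to have full row rank. Condition \eqref{eq:rank} is weaker, and it is necessary. For instance, if $K\ne0$, data recorded under $u(t)=Kx(t)$ are never informative for $\hb\ge2$, because $\operatorname{rank}\Xi\le n<\operatorname{rank}\cK$.
\end{remark}

Next, we show that the first level contains the input/output approach with any static multiplier.

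\begin{proposition}\label{prop:dominate}
Let Assumption~\ref{ass:noise} and \eqref{eq:rank} hold. Suppose that a matrix $P\succ0$ and a quadratic form $\sigma(y,e)$ satisfy
\begin{equation}\label{eq:IQC}
\sum_{i=0}^{h-1}\sigma(y_i,\,y_0+\dots+y_{i-1})\ge0\qquad\text{for }1\le h\le\hb\text{ and all }y_i\in\R^n .
\end{equation}
Suppose also that, for all $[A\;\;B]\in\Sigma_{AB}$ and $(x,v)\ne0$, with $x_+:=Ax+BKv$,
\begin{equation}\label{eq:diss}
x_+^\top Px_+-x^\top Px+\sigma(x-x_+,v-x)<0 .
\end{equation}
Then Theorem~\ref{thm:data}(iii) holds with $p=r=1$, and with $W$ and $V_h$ independent of $Z$.
\end{proposition}
\noindent See Appendix~\ref{app:dominate} for the proof. The hypotheses of \cite[Theorem~2]{wildhagen21b} imply those of Proposition~\ref{prop:dominate}: inequality \eqref{eq:IQC} follows from \cite[Corollary~1]{wildhagen21b}, and \eqref{eq:diss} is derived in the proof of that theorem.

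Pointwise noise bounds, which are treated in \cite{wildhagen21a}, admit an exact test too. It is derived in Appendix~\ref{app:convex}.

\begin{corollary}\label{cor:convex}
Let $\mathcal D$ be any compact convex set containing $\hat D$, and let $\hb\ge2$. Informativity is still equivalent to $\rho^*(\hb)<1$, and it still implies \eqref{eq:rank}. Under \eqref{eq:rank}, for each $\eps\in(0,1]$ there are at most $(1+64n^2\hb^2/\eps^2)^{2n^2}$ affine families with the following properties.
\begin{enumerate}
\item[(i)] If \eqref{eq:LMI} with unit weights is feasible for each family, then the data are informative for $\hb$.
\item[(ii)] If $\rho^*(\hb)\le e^{-\eps}$, then all these LMIs are feasible with the orders for $(n,\hb,\eps/2)$.
\end{enumerate}
\end{corollary}

\subsection{Large Sampling Intervals}

In this subsection, Assumption~\ref{ass:noise} and \eqref{eq:rank} are in force. A large $\hb$ often comes from a fine time grid, on which $A$ is close to $I$. We express this by a bound $T\ge1$ such that
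\begin{equation}\label{eq:slow}
\hb\,\rho(A-I)\le T\qquad\text{for all }[A\;\;B]\in\Sigma_{AB}.
\end{equation}
Such a $T$ can be computed from \eqref{eq:family} by the triangle inequality. On a fine grid, the margin should be measured per $\hb$ steps. We say that a system \emph{has decay $\alpha$} if $|x(t_k)|\le Ce^{-\alpha t_k/\hb}|x(0)|$ along all solutions of \eqref{eq:loop}, where $C$ may depend on the system.

\begin{theorem}\label{thm:fine}
Assume \eqref{eq:slow}. Let $\alpha\in(0,1]$, $q:=\lceil16\Gamma/\alpha\rceil$ and $\hb\ge q$. Consider \eqref{eq:LMI} with $q$ in place of $\hb$, the orders for $(n,q,\alpha/(8q))$, and the family and weights
\[
\Theta'(Z)=[I\;\;0]+\frac{\hb}{q}\big(\Theta(Z)-[I\;\;0]\big),\qquad g_h=1-\frac{\alpha h}{4q}.
\]
The size of this LMI depends only on $n$, $T$ and $\alpha$.
\begin{enumerate}
\item[(i)] If it is feasible, then every consistent system is stable for $\hb$ and has decay $\alpha/8$.
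\item[(ii)] If every consistent system has decay $\alpha$, then it is feasible.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $q\ge\beta$, $\Gamma/q+\Gamma/\hb\le\alpha/8$ and $q\rho(A'-I)=\hb\rho(A-I)\le T$.

(i) By Theorem~\ref{thm:model}(i), each $Z$ admits an operator norm with $\|\Phi'_h\|\le g_h$ for $1\le h\le q$. Lemma~\ref{lem:rescale}, with the roles of the two systems exchanged, gives $\|\Phi_h\|\le1-\alpha h/(8\hb)\le e^{-\alpha h/(8\hb)}$ for $1\le h\le\hb$.

(ii) Fix $Z$. Define the norm of $x(0)$ as the supremum of $e^{\alpha t_k/\hb}|x(t_k)|$ over all $k\ge0$ and all sampling sequences. Then $\|\Phi_h\|\le e^{-\alpha h/\hb}\le1-\alpha h/(2\hb)$ for $1\le h\le\hb$. Lemma~\ref{lem:rescale} gives $\|\Phi'_h\|\le1-3\alpha h/(8q)\le g_he^{-\alpha/(8q)}$ for $1\le h\le q$. Now apply Theorem~\ref{thm:model}(ii).
\end{proof}

If $\hb<q$, decay $\alpha$ implies $\rho^*(\hb)\le e^{-\alpha/q}$. Theorem~\ref{thm:data} then already gives a size bounded in terms of $n$, $T$ and $\alpha$.

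The second case is an infinite MSI. A sufficient condition for it was found for known scalar plants in \cite[Section~V-B]{wildhagen21b}.

\begin{theorem}\label{thm:long}
For $\eps\in(0,\frac12]$, consider \eqref{eq:LMI} with the family \eqref{eq:family}, $H_\eps$ in place of $\hb$, the weights $g_h\equiv1-\eps$ and the orders for $(n,H_\eps,\eps)$. For fixed $n$, its size is polynomial in $1/\eps$.
\begin{enumerate}
\item[(i)] If it is feasible, then $\sup_{\hb}\rho^*(\hb)\le1-\eps/2$. Moreover, every consistent system is asymptotically stable for every sequence $(h_k)$, bounded or not.
\item[(ii)] If $\sup_{\hb}\rho^*(\hb)\le1-2\eps$, then it is feasible.
\end{enumerate}
Hence $\sup_{\hb}\rho^*(\hb)<1$ if and only if this LMI is feasible for some $\eps$.
\end{theorem}
\begin{proof}
(i) By Theorem~\ref{thm:model}(i) and Lemma~\ref{lem:saturate}, each consistent system admits a norm with $\|\Phi_h\|\le1-\eps/2$ for all $h\ge1$. In this norm, $\|x(t)\|\le(1-\eps/2)^k\|x(0)\|$ for $t\ge t_k$.

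(ii) Here $\rho_g\le(1-2\eps)/(1-\eps)\le e^{-\eps}$, so Theorem~\ref{thm:model}(ii) applies.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{An unbounded gain in the MSI: a scalar system}

Let $n=m=1$ and $K=B_d=1$. Take the data and noise bound
\[
x(0)=1,\quad u(0)=0,\quad x(1)=u(1)=-\tfrac12,\quad x(2)=0,\qquad
Q_d=-\diag(1,4),\quad S_d=0,\quad R_d=\tfrac19 .
\]
Write $A=a$, $B=b$ and $c:=a+b$. The consistent systems form the disc $(a+\frac12)^2+c^2\le\frac19$. On it, $a\ge-\frac56$, $|c|\le\frac13$ and $b\ge\frac12-\frac{\sqrt2}3>0$. The data matrix $P_{AB}$ of \cite{wildhagen21b} is congruent to $\diag(-1,-4,\frac19)$, so Assumptions~1--3 of that paper hold.

\emph{Certificates independent of $Z$ fail for every $\hb\ge2$.} Such a solution of \eqref{eq:LMI} with unit weights would prove stability even if the plant moved within the disc at each step, by the argument for Theorem~\ref{thm:model}(i). Take $h_k\equiv2$. Use $(a,c)=(-\frac12,-\frac13)$ in the first step of each interval and $(a,c)=(-\frac56,0)$ in the second. Then
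\[
x(t_k+2)=\big(\tfrac56\cdot\tfrac13+\tfrac56\big)x(t_k)=\tfrac{10}9x(t_k),
\]
which diverges. By Proposition~\ref{prop:dominate}, the LMI of \cite[Theorem~2]{wildhagen21b} is therefore infeasible for all $\hb\ge2$. No other static multiplier satisfying \eqref{eq:IQC} can repair it.

\emph{The orders $p=1$, $r=2$ succeed for every $\hb$.} Put
\[
W(x)=\tfrac{27}2(1-c)x^2,\qquad V_h(x,v)=W(x)+\tfrac{27}2b(v-x)^2\quad\text{for all }h .
\]
Direct expansion shows that the four expressions in \eqref{eq:LMI} are
\begin{gather*}
\big(\tfrac{27}2(1-c)-1\big)x^2,\qquad
\big(\tfrac{27}2(a+\tfrac56)(1-c)^2+\tfrac94(\tfrac13-c)(\tfrac53-c)\big)x^2,\\
\tfrac{27}2(1+a)(x-ax-bv)^2,\qquad\tfrac{27}2b(v-x)^2 .
\end{gather*}
A nonconstant affine function that is nonnegative on the disc has the form $\lambda+\Upsilon\eta$ with $\lambda\ge|\eta|>0$. With $e_1$ the first unit vector of $\R^3$, it equals
\[
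\lambda-|\eta|+\frac{\big||\eta|e_1+Z\eta\big|^2}{2|\eta|}\in\cS_{0,1}.
\]
Hence all four expressions lie in $\cS_{1,2}$. The certified MSI rises from at most $1$ to infinity.

\subsection{The role of the margin: arbitrary matrix pairs}

Let $M_1,M_2\in\R^{n\times n}$ with $M_1-I$ invertible, as is the case whenever $\rho(M_1,M_2)<1$. Choose
\[
K=I,\qquad A=(M_2-M_1)(M_1-I)^{-1},\qquad B=M_1-A .
\]
Then $\Phi_1=M_1$ and $\Phi_2=\Phi_1+A(\Phi_1-I)=M_2$. So a known model with $\hb=2$ already contains the stability problem for a general pair of matrices, which is NP-hard \cite{tsitsiklis97}.

Moreover, in a fixed dimension and for any given degree, there are stable pairs with no polynomial Lyapunov function of at most that degree \cite{ahmadi16}. The orders in Theorem~\ref{thm:model} must therefore depend on the margin $\eps$. We do not claim that the particular growth in \eqref{eq:orders} is optimal.

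\appendices

\section{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

Let $P_\pi$ act on $(\R^n)^{\otimes(\nu+1)}$ by moving factor $i$ to position $\pi(i)$. For any further matrix $Y_0$, expanding in the standard basis gives
\begin{equation}\label{eq:cycles}
\tr\big(P_\pi^\top(Y_0\otimes\dots\otimes Y_\nu)\big)=\sum_{k_0,\dots,k_\nu}\ \prod_{i=0}^\nu(Y_i)_{k_ik_{\pi(i)}}=t_\pi\tr(Y_0Y_\pi).
\end{equation}
We use two standard facts about the symmetric group \cite[Lectures~4 and~6]{fulton91}. Only irreducible representations whose Young diagram has at most $n$ rows occur in this tensor space. Transposing a diagram multiplies its character by the sign.

In the real group algebra, let $e$ be the sum of the central idempotents of the diagrams with at most $n$ rows. Let $e'$ be the corresponding sum for at most $n$ columns. A diagram with $n^2+1$ boxes cannot belong to both classes. Thus $e$ acts on the tensor space as the identity, and $e'$ acts as zero.

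The coefficients satisfy $e'_\pi=\operatorname{sgn}(\pi)e_\pi$, so $b:=e-e'$ is supported on odd permutations. In the regular representation, $e$ and $e'$ are orthogonal projections with orthogonal ranges. Applying $b$ to the identity element therefore gives $\sum_\pi b_\pi^2\le1$.

Let $c=(0\;1\,\dots\,\nu)$, and let $a_\pi$ be the coefficients of $cb$. Then $\sum_\pi a_\pi^2\le1$ and $P_c=\sum_\pi a_\pi P_\pi$. Every $\pi$ with $a_\pi\ne0$ has parity opposite to $c$. It is thus not a cycle of length $\nu+1$, which means $j_\pi<\nu$. By \eqref{eq:cycles},
\[
\tr(Y_0Y_1\cdots Y_\nu)=\sum_\pi a_\pi t_\pi\tr(Y_0Y_\pi).
\]
Since $Y_0$ is arbitrary, the lemma follows. \hfill$\square$

\section{Proof of Proposition~\ref{prop:W}}\label{app:W}

Put $s:=\nu\ell\hb$, so that $r=ps$. Write $f\le_jf'$ if $f'-f\in\cS_{j,js}$.

\emph{Step 1: Two rules for powers.} Let $f,f',f_1,\dots,f_k\in\cS_{1,s}$. Then
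\begin{equation}\label{eq:rules}
f\le_1f'\ \Longrightarrow\ f^p\le_p(f')^p,\qquad\qquad
\Big(\sum_if_i\Big)^p\le_pk^{p-1}\sum_if_i^p .
\end{equation}
The first rule follows from $(f')^p-f^p=(f'-f)\sum_{j=0}^{p-1}f^j(f')^{p-1-j}$. For the second, let $\bar f$ be the mean of the $f_i$, and sum over $i$ the identity
\[
f_i^p-\bar f^p-p\bar f^{p-1}(f_i-\bar f)=(f_i-\bar f)^2\sum_{j=0}^{p-2}(j+1)\bar f^jf_i^{p-2-j}\in\cS_{p,ps}.
\]

\emph{Step 2: One long word.} Split a word $w$ of length $\nu\ell$ into blocks $w_1,\dots,w_\nu$ of length $\ell$, and set $Y_i:=M_{w_i}$. Below, $\pi$ ranges over the permutations with $j_\pi<\nu$. There are at most $k:=(\nu+1)!$ of them. The vectors $t_\pi Y_\pi x$ have degree at most $s$ in $Z$, and the vector $a$ of Lemma~\ref{lem:trace} satisfies $I-aa^\top\succeq0$. Hence
\[
|M_wx|^2\le_1\sum_\pi t_\pi^2\,|Y_\pi x|^2 .
\]
The polynomial $t_\pi$ is a product of at most $\nu$ traces of words, of total length $(\nu-j_\pi)\ell$. Its degree is at most $(\nu-j_\pi)\ell\hb$, and \eqref{eq:tracebound} gives $t_\pi^2\le\nu^\nu e^{-2\eps\ell(\nu-j_\pi)}$ on $\cZ$. Also, $|Y_\pi x|^2\in\cS_{1,j_\pi\ell\hb}$. With $C:=(s+1)^{6\nu}\nu^\nu$, Lemma~\ref{lem:bounded} yields
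\[
|M_wx|^2\le_1C\sum_\pi e^{-2\eps\ell(\nu-j_\pi)}|Y_\pi x|^2 .
\]
By \eqref{eq:rules},
\begin{equation}\label{eq:oneword}
|M_wx|^{2p}\le_pC^pk^{p-1}\sum_\pi e^{-2p\eps\ell(\nu-j_\pi)}|Y_\pi x|^{2p}.
\end{equation}

\emph{Step 3: All long words.} Let $E_i:=\sum_{|w|=i}|M_wx|^{2p}\in\cS_{p,pi\hb}$. The product $Y_\pi$ uses $j_\pi$ distinct blocks, and the other blocks are free. Summing $|Y_\pi x|^{2p}$ over all words of length $\nu\ell$ therefore gives $\hb^{\ell(\nu-j_\pi)}E_{j_\pi\ell}$. Since $\hb\le e^{p\eps}$ and $\nu-j_\pi\ge1$, summing \eqref{eq:oneword} gives
\[
E_{\nu\ell}\le_p(Cke^{-\eps\ell})^p\sum_{j=0}^{\nu-1}E_{j\ell}.
\]
We now bound the constant. Because $2\nu\le2^\nu$, $k\le(\nu+1)^\nu$ and $s\ge2\nu$, we have $2\nu Ck\le(2s)^{8\nu}$. Put $y:=\eps\ell/(16\nu)$. By \eqref{eq:orders}, $\ln(16\nu^2\hb/\eps)\le y$, and so
\[
\ln(2s)=\ln(16\nu^2\hb/\eps)+\ln(2y)\le2y=\frac{\eps\ell}{8\nu}.
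\]
Thus $Cke^{-\eps\ell}\le1/(2\nu)$, and
\begin{equation}\label{eq:contract}
2\nu E_{\nu\ell}\le_p\sum_{j=0}^{\nu-1}E_{j\ell}.
\end{equation}

\emph{Step 4: The Lyapunov function.} Define
\[
W:=2\sum_{i=0}^{\nu\ell-1}\big(\lfloor i/\ell\rfloor+1\big)E_i .
\]
As $E_0=|x|^{2p}$, we have $W-|x|^{2p}\in\cS_{p,r-p\hb}$. Moreover, $\sum_hE_i(M_hx)=E_{i+1}(x)$. Telescoping gives
\[
W(x)-\sum_hW(M_hx)-|x|^{2p}=\Big(\sum_{j=0}^{\nu-1}E_{j\ell}-2\nu E_{\nu\ell}\Big)+\sum_{j=1}^{\nu-1}E_{j\ell},
\]
which lies in $\cS_{p,r}$ by \eqref{eq:contract}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:rescale}}\label{app:rescale}

For $M\in\R^{2n\times2n}$, put
\[
\langle M\rangle:=[I\;\;0]\,M\begin{bmatrix}I\\I\end{bmatrix},\qquad
F:=\begin{bmatrix}A&BK\\0&I\end{bmatrix},\qquad\mathcal F:=H(F-I).
\]
Then $\Phi_h=\langle(I+\mathcal F/H)^h\rangle$ and $\Phi'_h=\langle(I+\mathcal F/H')^h\rangle$. We first show that
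\begin{equation}\label{eq:markov}
\|\langle\mathcal F^j\rangle\|\le4^n\beta^j\qquad\text{for all }j\ge0 .
\end{equation}

Let $s:=\lceil H/\beta\rceil\le2H/\beta$, so that $ns\le H$, and let $E:=F^s-I$. The eigenvalues of $A^s-I$ have modulus at most $e^{sT/H}-1\le e^{1/(5n)}-1\le1/(4n)$. Its characteristic polynomial $\chi(z)=z^n+\sum_{i=1}^n\chi_iz^{n-i}$ therefore satisfies
\[
\sum_{i=1}^n2^i|\chi_i|\le\big(1+\tfrac1{2n}\big)^n-1<1 .
\]
The second block row of $E$ is zero, so the Cayley--Hamilton theorem gives $\chi(E)E=0$. For $j\le n$, expanding $(F^s-I)^j$ gives $\|\langle E^j\rangle\|\le2^j\le4^n2^{-j}$. For $j>n$ we have $E^j=-\sum_i\chi_iE^{j-i}$. By induction, $\|\langle E^j\rangle\|\le4^n2^{-j}$ for all $j$.

Each eigenvalue $\lambda$ of $F$ satisfies $|\lambda-1|\le T/H\le\frac1{10}$, and hence $s|\arg\lambda|\le2sT/H<\pi$. Consequently $F$ is the principal $s$-th root of $I+E$. As $\rho(E)\le\frac14$,
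\[
F-I=\sum_{k\ge1}\binom{1/s}{k}E^k,\qquad\text{where}\quad
\sum_{k\ge1}\Big|\binom{1/s}{k}\Big|2^{-k}=1-2^{-1/s}\le\frac1s .
\]
Raising the series to the power $j$ gives $\|\langle(F-I)^j\rangle\|\le4^ns^{-j}$. Since $H/s\le\beta$, this proves \eqref{eq:markov}.

Let $\Psi(t):=\langle e^{t\mathcal F}\rangle$. By \eqref{eq:markov}, $\|\Psi''(t)\|\le\Gamma$ on $[0,1]$. For $0\le h\le H$, the power series of $e^{hz/H}-(1+z/H)^h$ has nonnegative coefficients. Its value at $z=\beta$ is at most $e^\beta h\beta^2/(2H^2)$, because $\ln(1+y)\ge y-y^2/2$ for $y\ge0$. The same holds for $H'$. Hence
\begin{equation}\label{eq:euler}
\|\Psi(h/H)-\Phi_h\|\le\frac{\Gamma}{2H}\,\frac hH\quad(h\le H),\qquad
\|\Psi(h/H')-\Phi'_h\|\le\frac{\Gamma}{2H'}\,\frac h{H'}\quad(h\le H').
\end{equation}
For $t\in[\frac iH,\frac{i+1}H]\subseteq[0,1]$, the value $\Psi(t)$ differs from the linear interpolant of $\Psi$ by at most $\frac\Gamma2(t-\frac iH)(\frac{i+1}H-t)\le\frac{\Gamma t}{2H}$. By the hypothesis and the first estimate in \eqref{eq:euler}, the interpolant has norm at most $1-\alpha t+\frac{\Gamma t}{2H}$. So $\|\Psi(t)\|\le1-(\alpha-\Gamma/H)t$ on $[0,1]$. The second estimate in \eqref{eq:euler} completes the proof. \hfill$\square$

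\section{Proof of Lemma~\ref{lem:saturate}}\label{app:saturate}

We first bound the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le h\le(6J)^n$ with $|\arg\lambda_i^h|\le\pi/(3J)$ for all nonzero $\lambda_i$. Every nonzero term of $S_J(\lambda_i^h)$ then has argument in $[-\pi/3,\pi/3]$. Thus
\[
|S_J(\lambda_i^h)|\ge\max\big\{1,\ \tfrac J2\min\{1,|\lambda_i|\}^{hJ}\big\}\qquad\text{for all }i .
\]
By \eqref{eq:Phi}, $\Phi_{Jh}-I=S_J(A^h)(\Phi_h-I)$. Since $Jh\le H_\eps$, the eigenvalues of $\Phi_{Jh}-I$ and $\Phi_h-I$ have modulus in $[\eps,2]$. Taking determinants gives $\prod_i|S_J(\lambda_i^h)|\le(2/\eps)^n\le J/4$. It follows that $|\lambda_i|^{hJ}\le\frac12$ for all $i$.

Put $s:=\kappa hJ$. Then $(n+1)s\le H_\eps$ and $\rho(A^s)\le\eps/(16n^2)$. The characteristic polynomial $z^n+\sum_{l=1}^n\chi_lz^{n-l}$ of $A^s$ satisfies
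\[
\delta:=\sum_l|\chi_l|\le\Big(1+\frac{\eps}{16n^2}\Big)^n-1\le\frac\eps{8n}.
\]
Fix $i\in\{1,\dots,s\}$ and let $D_j:=\Phi_{i+(j+1)s}-\Phi_{i+js}=A^{js}D_0$. For $j<n$ we have $\|D_j\|\le2$. For $j\ge n$ we have $D_j=-\sum_l\chi_lD_{j-l}$. The sum $\tau:=\sum_{j\ge n}\|D_j\|$ is finite because $\rho(A)<1$, and it satisfies $\tau\le\delta(2n+\tau)$. Hence $\tau\le\eps/2$. For all $j\ge n$, we obtain
\[
\|\Phi_{i+js}\|\le\|\Phi_{i+ns}\|+\tau\le1-\eps/2 .
\]
The indices with $j<n$ are covered by the hypothesis. \hfill$\square$

\section{Proof of Lemma~\ref{lem:data}}\label{app:data}

(a) Let $\eta=(\eta_x,\eta_u)$ satisfy $\eta^\top\Xi=0$. Adding $\zeta\eta^\top$ to the true system gives a consistent system for every $\zeta\in\R^n$. By informativity, $\Phi_1$ and $\Phi_2$ are Schur for all $\zeta$, so their traces are bounded.

The trace of $\Phi_1$ changes by $(\eta_x^\top+\eta_u^\top K)\zeta$. Hence $\eta_x^\top+\eta_u^\top K=0$, and $\Phi_1$ does not depend on $\zeta$. The trace of $\Phi_2=A\Phi_1+BK$ then changes by $\eta_x^\top(\Phi_1-I)\zeta$. Since $\Phi_1-I$ is invertible, $\eta_x=0$, and so $\eta_u^\top K=0$. Thus $\eta^\top\cK=0$, which proves \eqref{eq:rank}.

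(b) We use the standard fact that $MM^\top\preceq YY^\top$ if and only if $M=Y\Upsilon$ with $\|\Upsilon\|_2\le1$. Completing the square shows that $D\in\mathcal D$ if and only if $E:=(D+S_d^\top Q_d^{-1})(-Q_d)^{1/2}$ satisfies $EE^\top\preceq\Omega$. In particular, $\Omega\succeq0$. For $\theta=[A\;\;B]$, the data equation reads $\tilde X-\theta\tilde\Xi=B_dE$. Applying the fact twice, we find that $\theta\in\Sigma_{AB}$ if and only if
\[
(\tilde X-\theta\tilde\Xi)(\tilde X-\theta\tilde\Xi)^\top\preceq B_d\Omega B_d^\top .
\]
Let $\theta_c:=\tilde X\tilde\Xi^\dagger$. Splitting the rows of $\tilde X-\theta\tilde\Xi$ along the row space of $\tilde\Xi$ and its orthogonal complement turns this into
\[
(\theta-\theta_c)G(\theta-\theta_c)^\top\preceq B_d\Omega B_d^\top-\tilde X(I-\tilde\Xi^\dagger\tilde\Xi)\tilde X^\top .
\]
The true system is consistent, so the right-hand side is positive semidefinite and equals $L^2$.

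Let $C:=(G^\dagger)^{1/2}\cK$. By \eqref{eq:rank}, $\cK=G^{1/2}C$, so $C\ne0$. As $C^\top C=R^2$, we get $R\ne0$ and a polar decomposition $C=OR$ with $\|O\|_2\le1$ and $O^\top C=R$. If $\theta\in\Sigma_{AB}$, then $(\theta-\theta_c)G^{1/2}=L\Upsilon'$ with $\|\Upsilon'\|_2\le1$, and $\theta\cK=\Theta_c+L(\Upsilon'O)R$. Conversely, if $\|\Upsilon\|_2\le1$, then $\theta:=\theta_c+L\Upsilon O^\top(G^\dagger)^{1/2}$ lies in $\Sigma_{AB}$, and $\theta\cK=\Theta_c+L\Upsilon R$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:dominate}}\label{app:dominate}

Let $\xi=(x,v)$. Let $f(\xi,\omega)$ be the negative of the left-hand side of \eqref{eq:diss}, evaluated with $x_+=\Theta_c\xi+L\omega$. If $|\omega|\le|R\xi|$, then $\omega=\Upsilon R\xi$ for some $\Upsilon$ with $\|\Upsilon\|_2\le1$. By Lemma~\ref{lem:data}(b), $f$ is positive at all such nonzero pairs $(\xi,\omega)$. Since $R\ne0$, the S-lemma provides $\lambda\ge0$ such that $f-\lambda(|R\xi|^2-|\omega|^2)$ is positive definite. After scaling $P$, $\sigma$ and $\lambda$, we may assume that this form is at least $|\xi|^2$ and that $P\succeq I$. On $\cZ$ we have $|R\xi|^2-|\Upsilon R\xi|^2=|\Lambda R\xi|^2$. Therefore
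\begin{equation}\label{eq:fSOS}
f(\xi,\Upsilon R\xi)-|\xi|^2\in\cS_{1,1}.
\end{equation}

Let $\mu_h(e)$ be the infimum of the sum in \eqref{eq:IQC} subject to $y_0+\dots+y_{h-1}=e$. This is a finite-horizon version of the required supply of \cite{willems72}. By \eqref{eq:IQC}, $\mu_h$ is a positive semidefinite quadratic form. We have $\mu_1(y)=\sigma(y,0)$. Appending one term to the sum shows that the form $\mu_h(e)+\sigma(y,e)-\mu_{h+1}(e+y)$ is positive semidefinite as well.

Take $W(x)=x^\top Px$ and $V_h(x,v)=W(x)+\mu_h(v-x)$. Conditions \eqref{eq:La} and \eqref{eq:Ld} are immediate. With $y=x-x_+$ and $e=v-x$, which are affine in $Z$, the expression in \eqref{eq:Lc} equals
\[
f(\xi,\Upsilon R\xi)+\big(\mu_h(e)+\sigma(y,e)-\mu_{h+1}(e+y)\big).
\]
The expression in \eqref{eq:Lb} equals $f(\xi,\Upsilon R\xi)-|x|^2$ at $\xi=(x,x)$. Both lie in $\cS_{1,1}$ by \eqref{eq:fSOS}. \hfill$\square$

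\section{Proof of Corollary~\ref{cor:convex}}\label{app:convex}

The proof of Lemma~\ref{lem:data}(a) does not use the form of $\mathcal D$. Under \eqref{eq:rank}, $\cC$ consists of the matrices $(X^+-B_dD)\Xi^\dagger\cK$, where $D\in\mathcal D$ satisfies $(X^+-B_dD)(I-\Xi^\dagger\Xi)=0$. So $\cC$ is compact and convex, and the first assertions follow as in Theorem~\ref{thm:data}.

Let $k\le2n^2$ be the dimension of $\cC$. If $k=0$, one constant family suffices. Otherwise, John's ellipsoid theorem provides affine coordinates on the affine hull of $\cC$ in which $\mathbb B\subseteq\cC\subseteq k\mathbb B$, where $\mathbb B$ is the unit ball. Put $\delta:=\eps^2/(16\hb^2)$. By comparing volumes, a maximal $\delta$-separated subset of $\cC$ has at most $(1+2k/\delta)^k$ points. The balls of radius $\delta$ around these points cover $\cC$. Each ball is an affine image of the unit sphere in $\R^{k+1}$, and so defines an affine family. Theorem~\ref{thm:model}(i) now gives (i).

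For (ii), note that the balls lie in $\cC+\delta\mathbb B\subseteq(1+\delta)\cC$. Let $z$ be the coordinate vector of a point of $\cC$. The polynomial $t\mapsto\tr\Phi_w(tz)$ has degree at most $|w|\hb$, and its modulus is at most $ne^{-\eps|w|}$ on $[0,1]$. By the extremal property of Chebyshev polynomials, its modulus at $t=1+\delta$ is at most
\[
ne^{-\eps|w|}\cosh\big(|w|\hb\operatorname{arcosh}(1+2\delta)\big)\le ne^{-\eps|w|+2\sqrt\delta\,|w|\hb}=ne^{-\eps|w|/2}.
\]
Thus \eqref{eq:tracebound} holds on every ball with $\eps/2$ in place of $\eps$. This is all that the proof of Theorem~\ref{thm:model}(ii) requires. \hfill$\square$

\end{document}
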